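\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bJ}{\mathbf J}
\newcommand{\Ct}{C^\natural}
\newcommand{\LL}{\textsf{LL1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Block-Term Hyperspectral Unmixing Without Low-Rank Abundances: Inconsistency, Tiling, and Identifiability From Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiability guarantees for hyperspectral unmixing by the rank-$(L_r,L_r,1)$ (``\LL'') tensor decomposition assume that the abundance maps have exactly low rank. Actual maps have only approximately low rank. This work studies what \LL{} fitting estimates in that case. The endmembers are affinely independent with a known affine hull, and are sought in a compact set of simplices. First, the standard criterion can fail on noiseless continuous images as the rank grows. On a scene consisting of pure pixels it converges to a wrong shape, and on a Baire-generic smooth scene its minimizers accumulate at every enclosing candidate. Second, we fit the model tile by tile, with shared endmembers and penalized ranks. For piecewise smooth scenes in Gaussian noise of any fixed variance, the rescaled criterion converges to an integral over the image edges, as the resolution grows and the tile size and penalty shrink at suitable rates. If only two abundances change across each oblique edge, this limit identifies the endmember simplex up to homothety if and only if the adjacency graph of the materials is $3$-connected. Additional edges of other kinds, with relative weight $\epsilon$, then cause a shape bias of at most $e^{1-a/\epsilon}$ for a constant $a>0$. Without such edges, the endmembers themselves are recovered if each material is absent somewhere and the peak abundances sum to more than two.
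\end{abstract}

\section{Introduction}

A pixel of a hyperspectral image usually covers several materials. {\it Hyperspectral unmixing} (HU) seeks their spectra, called endmembers, and their proportions, called abundances. Under the {\it linear mixture model} (LMM), the pixels lie in a simplex whose vertices are the endmembers. Many simplices enclose the same data, so every HU method needs a reason why its answer is the true one. {\it Convex geometry} (CG) gives such a reason when the image has pure pixels or sufficiently scattered abundances \cite{Ma,Lin,Fu}.

Qian {\it et al.} \cite{Qian} proposed a spatial reason instead. If each abundance map is a low-rank matrix, the image follows the \LL{} block-term model, which is unique under suitable conditions \cite{DL}. Ding, Fu, and Zhao \cite{DFZ} wrote the resulting estimator as a two-factor least squares problem with rank and simplex constraints, and gave a fast algorithm for it. Sharper uniqueness conditions and algebraic algorithms are also known \cite{DD,JLV}, and the model underlies recent guarantees for image fusion \cite{Song}.

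These uniqueness results concern exactly low-rank maps. The justification offered in HU is that spatial regularity makes the maps approximately low rank \cite{DFZ,Song}. However, a mixture of regular maps is just as regular. A map with one diagonal edge has infinite rank in the continuum, and its best rank-$L$ approximation has squared error of order $1/L$. Every mixture of piecewise smooth maps can be approximated to the same order. The model error is therefore as large as the differences in fit that should single out the true endmembers. It is not clear that any identifiability remains.

\noindent{\bf Contributions}: We address this question for the global minimizers of \LL{} criteria, in the setting of Sec.~\ref{sec:lmm}.

\noindent$\bullet$ {\bf Failure of the Standard Criterion.} We consider the unregularized criterion of \cite{DFZ} on noiseless continuous images, as $L\to\infty$. There is a polygonal scene of pure pixels whose endmember triangle is equilateral, while the estimates approach a right triangle. On a Baire-generic smooth scene with pure pixels, the estimates accumulate at every candidate that encloses the data.

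\noindent$\bullet$ {\bf The Limit of Tiled \LL{} Fitting.} We fit the model on small tiles, with shared endmembers and a rank penalty. For piecewise smooth scenes in Gaussian noise, and in the high-resolution regime \eqref{eq:regime}, we find the limit of the rescaled criterion. It is a total variation of the image which is smallest when the spectral jumps are parallel to sides of the candidate simplex.

\noindent$\bullet$ {\bf A Necessary and Sufficient Condition.} Suppose that one material replaces another across each oblique edge. Then the limit determines the shape of the simplex exactly when the adjacency graph of the materials is $3$-connected. No rank, purity or scattering assumption is made. The bias caused by other edges is exponentially small in the reciprocal of their weight. In their absence, a condition on the extreme values of the maps also fixes the position and size of the simplex.

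Several ingredients have precedents. Sparse image derivatives were used for blind separation in \cite{Bronstein}, singular value statistics in \cite{FCA}, and patch-based low-rank models for HU in \cite{Xiong}. Our graph argument is a form of Whitney's theorem \cite{Whitney}, and the cell formula follows a standard pattern in variational limits \cite{Braides}. To our knowledge, neither the limit of \LL{} fitting nor the identifiability condition has appeared before.

\noindent{\bf Notation.} Let $\Omega=(0,1)^2$. The rank and the singular values $\sigma_k$ of a scalar image are those of the integral operator with that kernel. An $n\times n$ matrix is identified with an image that is constant on pixels. We write $\|\cdot\|$ for the $L^2$ (Hilbert--Schmidt) norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the Euclidean norm. The product of a scalar image $S$ and a vector $c$ is $S\circ c$. Length measure is $\mathcal H^1$, and $|f|_{BV}$ is the total variation. The symbol $\lesssim$ hides a constant that depends only on $\cC$ and $\Ct$, defined below.

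\section{Preliminary}

\subsection{LMM-Based HU}\label{sec:lmm}
A scene with $R\ge3$ materials is
\begin{equation}\label{eq:lmm}
Y=\sum_{r=1}^R S^\natural_r\circ c^\natural_r,\qquad S_r^\natural\ge0,\quad\sum_rS_r^\natural=1.
\end{equation}
The endmembers are affinely independent. Their affine hull is assumed known and is identified isometrically with $\mathbb R^{R-1}$. A {\it simplex} $C=[c_1,\dots,c_R]$ is a list of affinely independent points of this space, and its {\it sides} are the vectors $c_r-c_s$, $r\ne s$. Estimates are sought in a compact set $\cC$ of simplices containing the true one, $\Ct$. Constraints such as nonnegative spectra can be built into $\cC$.

Let $\ell_r^C$ be the linear part of the $r$th barycentric coordinate, so that
\[
z=\sum_r\ell^C_r(z)c_r,\qquad \sum_r\ell_r^C=0 .
\]
Let $\gamma_C(d)$ be the third largest of the numbers $|\ell_r^C(d)|$. It vanishes exactly when $d$ is a multiple of a side of $C$.

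To compare shapes, let $\delta(C,C')\in[0,1]$ be the least value of $\|M-I\|_{\rm op}$ over linear maps such that
\begin{equation}\label{eq:M}
M(c_r-c_s)=\mu\,(c'_{\pi(r)}-c'_{\pi(s)})\quad\text{for all }r,s
\end{equation}
for some $\mu\in\mathbb R$ and some permutation $\pi$. Equivalently, $\ell^{C'}_{\pi(r)}(Mz)=\mu\ell_r^C(z)$. The function $\delta$ is continuous. It vanishes exactly when $C$ and $C'$ are {\it homothetic}, i.e., equal up to relabeling, translation and a nonzero scale factor.

\subsection{\LL{} Tensor Decomposition-Based HU}
Without its optional regularizer, the rank-constrained criterion of \cite{DFZ} minimizes
\begin{equation}\label{eq:FL}
\begin{split}
F_L(C)=\inf_{\{S_r\}}\ &\Big\|Y-\sum_rS_r\circ c_r\Big\|^2\\
{\rm s.t.}\ &\rk S_r\le L,\ \ S_r\ge0,\ \ \sum_rS_r=1
\end{split}
\end{equation}
over $C$. This function is continuous, since the $S_r$ are bounded.

The criterion is motivated by results of the following kind. A generic $I\times J\times K$ tensor with $R$ terms of rank $(L,L,1)$, where $L<\min\{I,J\}$, has a unique such decomposition if $R\le\min\{K,(I-L)(J-L)\}$ \cite{DD}. Such a result does not cover a scene for which $F_L(\Ct)>0$ for all $L$.

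\subsection{Challenges Beyond Exact Low Rank}
One might expect the estimate to improve as $L$ grows and the model error vanishes. This is false even on scenes that pure pixel search solves exactly.

\begin{Theorem}[Inconsistency]\label{thm:fail}
Let $\widehat C_L$ be any minimizer of $F_L$ over $\cC$.

(a) There are an equilateral triangle $\Ct$, a polygonal scene with all $S_r^\natural\in\{0,1\}$, and a triangle $C'$ with angles $30^\circ,60^\circ,90^\circ$, such that $\delta(\widehat C_L,C')\to0$ whenever $C'\in\cC$.

(b) Fix $\Ct$ and distinct points $z_1,\dots,z_R\in\Omega$. Let $\mathcal X$ be the complete metric space of scenes in $C^\infty(\overline\Omega)$ with $S_r^\natural(z_r)=1$ for all $r$. For all scenes outside a meager subset of $\mathcal X$, every $C'\in\cC$ that encloses $\Ct$ is a limit point of $(\widehat C_L)$, up to relabeling.
\end{Theorem}

The proof is in Appendix~\ref{app:fail}. Part (b) shows that smoothness does not make \eqref{eq:FL} consistent. Part (a) has a different cause. Rank is unchanged by orthogonal mixing of rows or columns, so edges that share rows and columns can imitate edges of other materials. The proof of (a) also works if only the total rank is bounded by $3L$, or if nonnegativity is dropped. These relaxations therefore do not help.

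\section{Tiled \LL{} Decomposition for HU}
Small tiles keep different edges apart. We show that this restores identifiability, and that the information comes from the edges.

\subsection{Piecewise Smooth Scenes}
From now on, each $S_r^\natural$ is a {\it special function of bounded variation} (SBV) \cite{AFP}. Its derivative is thus an integrable function plus a jump part carried by countably many $C^1$ curves. This class contains the usual piecewise smooth images.

On the jump set of $Y$, let $\nu=(\nu_1,\nu_2)$ be the unit normal and $[Y]$ the spectral jump. Define the measure
\[
d\omega=\pi^{-1}\sqrt{|\nu_1\nu_2|}\,d\mathcal H^1 .
\]
It charges only {\it oblique} edges, meaning those not parallel to an axis. Let $\Gamma_{rs}$ be the part of the jump set where $[Y]$ is a multiple of $c_r^\natural-c_s^\natural$, so that only two abundances jump. Let $\Gamma_0$ be the rest, and put
\[
w_{rs}=\int_{\Gamma_{rs}}|[Y]|\,d\omega,\qquad w_0=\int_{\Gamma_0}|[Y]|\,d\omega .
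\]
The {\it adjacency graph} has the materials as vertices, and a link $rs$ whenever $w_{rs}>0$. For $R\ge4$, a graph is {\it $3$-connected} if it stays connected after the removal of at most two vertices. For $R=3$, we use the term for the triangle.

Every SBV scene of pure pixels has $w_0=0$. So does a heavily mixed scene in which, across each edge, part of one material is exchanged for another.

\subsection{Proposed Criterion}
We observe $Y^{\rm obs}=Y_n+N$. Here $Y_n$ averages $Y$ over $n\times n$ pixels, and $N$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries with $\sigma\ge0$ fixed. Split $\Omega$ into $m\times m$ equal tiles $Q$, where $m\le n$ are powers of two. Let $\widehat C_n$ be any minimizer over $\cC$ of
\begin{equation}\label{eq:crit}
\begin{split}
\cJ_n(C)=\min_{\sum_rS_r=1}\ &\Big\|Y^{\rm obs}-\sum_rS_r\circ c_r\Big\|^2\\
&+\tau^2\sum_Q\sum_r\rk(S_r|_Q).
\end{split}
\end{equation}
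All limits are taken as $n\to\infty$ with
\begin{equation}\label{eq:regime}
m\to\infty,\qquad \tau m^2\to0,\qquad \tau\sqrt{nm}\to\infty .
\end{equation}
For example, one can take $\tau=n^{-1/2}$ and $m$ of order $n^{1/5}$.

Nonnegativity of the abundances enters in a second step. Let $\bar y_Q$ be the mean of $Y^{\rm obs}$ on $Q$, and write $\widehat\ell_r=\ell_r^{\widehat C_n}$. Of the two simplices
\begin{equation}\label{eq:wrap}
\big\{z:\ \pm\widehat\ell_r(z)\ge\min_Q\pm\widehat\ell_r(\bar y_Q)\ \text{ for all }r\big\},
\end{equation}
let $\widetilde C_n$ be the one of smaller volume.

\subsection{The Limit of the Criterion}
For vector-valued Hilbert--Schmidt operators $X$ and $Z$, define
\begin{align*}
\rho_C(Z)&=\sum_r\rk\ell_r^C(Z),\\
J_\tau(X;C)&=\inf_Z\ \|X-Z\|^2+\tau^2\rho_C(Z).
\end{align*}
The triangular kernel $V_b=\mathbf 1\{y<x\}$ on a square of side $b$ has singular values $b/(\pi(k-\frac12))$. Accordingly, let $D={\rm diag}(1/(k-\frac12))_{k\ge1}$, and define the cost of an edge with jump $d$ by the cell formula
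\begin{equation}\label{eq:cell}
\varphi_C(d)=\lim_{t\to\infty}\frac{J_1(tD\circ d;C)}{2t}.
\end{equation}

\begin{proposition}\label{pro:cell}
The limit \eqref{eq:cell} exists. There are $a_1,a_2>0$, depending only on $\cC$, such that the following hold for $C,C'\in\cC$.

(i) $\varphi_C(td)=|t|\varphi_C(d)$, $\sqrt{\varphi_C}$ is subadditive, and $\varphi_C(d)\le\sqrt R\,|d|$.

(ii) $\varphi_C(d)\ge\sqrt2\,|d|+a_1\gamma_C(d)$, with equality if $\gamma_C(d)=0$.

(iii) $\varphi_{C'}(d)\le\varphi_C(d)+a_2|d|\,\delta\log(e/\delta)$, where $\delta=\delta(C,C')$ and the last term is zero if $\delta=0$.
\end{proposition}

Item (ii) reflects the sum-to-one constraint. Passing a rank-one pattern from one material to another costs two units of rank, and a change involving more materials costs more. The loss is linear in $\gamma_C(d)$, although the fit is by least squares. This is the source of the robustness shown below.

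\begin{Theorem}[Limit criterion]\label{thm:limit}
For every SBV scene, under \eqref{eq:regime},
\[
\sup_{C\in\cC}\left|\frac{\cJ_n(C)-\|N\|^2}{2\tau}-\Phi(C)\right|\to0
\]
in probability, where $\Phi$ is the continuous function
\[
\Phi(C)=\int\varphi_C([Y])\,d\omega .
\]
\end{Theorem}

The proofs are in Appendices~\ref{app:cell} and~\ref{app:limit}. The smooth variation of the maps does not appear in $\Phi$.

\subsection{Identifiability}
Our main result is the following; see Appendix~\ref{app:main} for the proof.

\begin{Theorem}[Identifiability from edges]\label{thm:main}
Consider an SBV scene, and assume \eqref{eq:regime}.

(a) Suppose that the links with $w_{rs}\ge w_*>0$ form a $3$-connected graph on the $R$ materials. Then
\[
\delta(\widehat C_n,\Ct)\le\exp(1-a\,w_*/w_0)+o_P(1),
\]
where $a>0$ depends only on $\cC$ and $\Ct$. If $w_0=0$, then $\delta(\widehat C_n,\Ct)\to0$ in probability.

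(b) Suppose in addition that $w_0=0$ and
\begin{equation}\label{eq:ext}
\operatorname{ess\,inf}S_r^\natural=0\ \text{ for all }r,\qquad\sum_r\operatorname{ess\,sup}S_r^\natural>2 .
\end{equation}
Then $\widetilde C_n\to\Ct$ in probability, up to relabeling.

(c) Suppose that $w_0=0$. Then $\Ct$ minimizes $\Phi$ over all simplices. It is the only minimizer up to homothety if and only if the adjacency graph is $3$-connected. Otherwise, the same image has a second representation \eqref{eq:lmm} with $w_0=0$, whose simplex is not homothetic to $\Ct$.
\end{Theorem}

\begin{remark}
Part (a) allows all pixels to lie arbitrarily close to the center of the simplex. Condition \eqref{eq:ext} allows every peak abundance to be just above $2/R$, whereas a pure pixel has abundance one. The scene of Theorem~\ref{thm:fail}(a) satisfies the hypotheses of (b), so the tiled estimator recovers it. By the last statement of (c), no other method can dispense with $3$-connectivity on the strength of $w_0=0$ alone.
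\end{remark}

\subsection{Computation}
Evaluating \eqref{eq:crit} means minimizing over low-rank matrices with a prescribed sum. A related projection is handled in \cite{DFZ} by alternating projections, without a guarantee in the rank-constrained case. When $w_0=0$, this inner problem can be avoided.

For a vector image $Z$ and a unit vector $u$, let $Z^u=\ip uZ$. Let $Z^{u\perp}$ be the block row formed by the components of $Z$ in an orthonormal basis of $u^\perp$. Put $h_\theta(A)=\sum_k\min\{\sigma_k(A)^2,\theta\}$. With $Y_Q=Y^{\rm obs}|_Q$, define
\[
\cJ'_n(C)=\sum_Q\min_u\Big\{h_{2\tau^2}(Y_Q^u)+h_{R\tau^2}(Y_Q^{u\perp})\Big\},
\]
where $u$ runs over the normalized sides of $C$. One evaluation takes $R(R-1)$ singular value decompositions per tile.

\begin{proposition}\label{pro:svd}
If $w_0=0$, then Theorem~\ref{thm:main}(a) and (b) remain true when $\widehat C_n$ minimizes $\cJ'_n$ over $\cC$.
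\end{proposition}

The proof is in Appendix~\ref{app:svd}.

\begin{remark}
The search over $C$ remains nonconvex, although its dimension does not depend on the image size. Our results concern global minimizers and give no rate in $n$. They also assume edges that are sharp at the pixel scale. We report no experiments.
\end{remark}

\section{Conclusion}
Approximate low rank does not make the standard \LL{} criterion consistent, even on noiseless images with pure pixels. A tiled and penalized version has a well-defined high-resolution limit on SBV scenes, and this limit depends only on the spectral jumps across oblique edges. When these edges exchange two materials at a time, the shape of the endmember simplex is identifiable exactly for $3$-connected adjacency graphs. Convergence rates and the case of affinely dependent endmembers remain open.

\appendices

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
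The following consequence of the sum-to-one constraint is used throughout.

\begin{lemma}\label{lem:syl}
Let $\rho_C(Z)<\infty$. The ranges of all components $Z^u$ lie in one space of dimension $p$, and the ranges of their transposes lie in one space of dimension $q$, with $p+q\le\rho_C(Z)$.
\end{lemma}
\begin{proof}
Take rank factorizations $\ell_r^C(Z)=A_rB_r^\top$. Then $A=[A_1,\dots,A_R]$ and $B=[B_1,\dots,B_R]$ have $\rho_C(Z)$ columns, and $AB^\top=\sum_r\ell_r^C(Z)=0$. Hence $\rk A+\rk B\le\rho_C(Z)$. Every $Z^u$ is a linear combination of the $A_rB_r^\top$.
\end{proof}

\subsection{Part (a)}
{\it The scene.} Let $\Ct$ have unit sides. Split $(0,1)$ into intervals $I_1,\dots,I_4$ of lengths $b,b,(\sqrt3-1)b,\sqrt3b$, and fill $\Omega$ with material 3. Put material 1 below the diagonal of each square $I_i\times I_i$. Put material 2 below the diagonals of $I_1\times I_2$ and $I_2\times I_1$, and above the diagonal of $I_3\times I_3$.

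Let $d=c_1^\natural-c_3^\natural$ and $d'=c_2^\natural-c_3^\natural$. Up to a bounded image of finite rank, $Y$ equals
\[
\begin{bmatrix}V_b\circ d&V_b\circ d'\\V_b\circ d'&V_b\circ d\end{bmatrix}\oplus V_{(\sqrt3-1)b}\circ(d-d')\oplus V_{\sqrt3b}\circ d .
\]
Take normalized sums and differences of the first two block rows, and likewise of the first two block columns. This orthogonal transformation turns the first summand into $V_b\circ(d+d')\oplus V_b\circ(d-d')$. We obtain $X=\bigoplus_{i=1}^3T_i\circ u_i$, with the unit vectors
\[
u_1=d-d',\qquad u_2=(d+d')/\sqrt3,\qquad u_3=d .
\]
For each $i$ we have $k\sigma_k(T_i)\to w:=\sqrt3b/\pi$. Here and below we use two elementary facts: such limits add under direct sums, and a limit $w$ gives a best rank-$p$ squared error of $(w^2+o(1))/p$. Triangles with sides parallel to $u_1,u_2,u_3$ are mutually homothetic and have angles $30^\circ,60^\circ,90^\circ$.

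{\it Upper bound.} Truncate each $T_i$ to rank $L/2-O(1)$, undo the transformation, and restore the finite-rank part. The singular value expansion of $V_1$ is
\[
\sum_k\frac{\sin \xi_k(x+y)+\sin \xi_k(x-y)}{\xi_k},\qquad\xi_k=\pi(k-\tfrac12),
\]
and its partial sums are uniformly bounded. Hence these approximations take values in a fixed ball. Let $C'$ contain this ball and have sides parallel to the $u_i$. The barycentric coordinates of the approximations are then nonnegative. They have rank at most $L$, since each $\ell_r^{C'}$ annihilates one $u_i$. Thus $F_L(C')\le(6w^2+o(1))/L$.

{\it Lower bound.} Let $T=\bigoplus_iT_i$, and let $P_i$ project onto the $i$th column block. Suppose that operators $U_L$ satisfy $L\|(U_L-T)P_i\|^2\to\alpha_i$ for all $i$ in a set $I$. Then
\begin{equation}\label{eq:rankbound}
\liminf\ \rk(U_L)/L\ge\sum_{i\in I}w^2/\alpha_i .
\end{equation}
Indeed, multiply $U_L$ and $T$ on the right by $\sum_{i\in I}t_iP_i$, with $t_i>0$. The two facts above give the lower bound $(w\sum t_i)^2/\sum t_i^2\alpha_i$. Its supremum over the $t_i$ is \eqref{eq:rankbound}.

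Let $\widehat C_L\to C$ along a subsequence. Nearly optimal fits in \eqref{eq:FL} give $Z$ with
\[
\rho_{\widehat C_L}(Z)\le3L+O(1),\qquad\|X-Z\|^2\le(6w^2+o(1))/L .
\]
By symmetry, we may assume along a subsequence that $p\le q$ in Lemma~\ref{lem:syl}. Then $Z_0=\sum_iZ^{u_i}P_i$ has rank at most $3L/2+O(1)$. With $Z_\perp=Z-\sum_iZ_0P_i\circ u_i$,
\[
\|X-Z\|^2=\sum_i\|(Z_0-T)P_i\|^2+\|Z_\perp\|^2 .
\]
Along a further subsequence, $L$ times these terms converge to $\alpha_i$ and $\beta$, with $\sum_i\alpha_i+\beta\le6w^2$. By \eqref{eq:rankbound}, $\sum_iw^2/\alpha_i\le3/2$. The Cauchy--Schwarz inequality forces $\alpha_i=2w^2$ and $\beta=0$.

Let $I(r)=\{i:\ell_r^C(u_i)\ne0\}$ and $\widehat\ell_r=\ell_r^{\widehat C_L}$. Since $\beta=0$, the operator $\widehat\ell_r(Z)\sum_{i\in I(r)}P_i/\widehat\ell_r(u_i)$ has the same limits $\alpha_i$ as $Z_0$ for $i\in I(r)$. Applying \eqref{eq:rankbound} and summing over $r$ gives $\sum_r|I(r)|\le6$. Each $i$ lies in at least two of the sets $I(r)$, hence in exactly two. So each $u_i$ is parallel to a side of $C$, and $\delta(C,C')=0$.

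\subsection{Part (b)}
Fix an enclosing $C'\in\cC$, $\varepsilon>0$ and $L_0$. Let $\cC_\varepsilon$ consist of the $C\in\cC$ at distance at least $\varepsilon$ from every relabeling of $C'$. Let $\mathcal U\subset\mathcal X$ be the set of scenes such that $F_L(C')<\min_{\cC_\varepsilon}F_L$ for some $L\ge L_0$. It is open, because $\sqrt{F_L}$ is $1$-Lipschitz in $Y$. It suffices to show that $\mathcal U$ is dense. One then intersects over a countable dense set of such $C'$, rational $\varepsilon$, and all $L_0$.

Mix a given scene with a small multiple of the scene whose abundances are proportional to $\prod_{s\ne r}|z-z_s|^2$. Afterwards, by Taylor's theorem, every $C^2$-small perturbation that vanishes with its gradient at all $z_r$ stays in $\mathcal X$. We may therefore assume that $Y$ is a polynomial. Let $S'_r$ be its barycentric coordinates with respect to $C'$, and put
\[
p_r=(1+x\cos\theta_r)(1+y\sin\theta_r)/R,\quad\theta_r=\theta_0+2\pi r/R,
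\]
where $\theta_0$ makes all these sines and cosines nonzero. Since $R\ge3$, we have $\sum_rp_r=1$. Hence we can write
\[
S'_r=p_r+\sum_{s\ne r}H_{rs},\qquad H_{sr}=-H_{rs},
\]
with $H_{rs}=\sum_{k=1}^qu_{rsk}(x)v_{rsk}(y)$ for $r<s$. Zero factors are allowed, so we may take $q\ge\max\{2,L_0\}$.

Perturb the factors slightly, away from the coordinates of the $z_r$, so that both families $\{1,x,u_{rsk}\}$ and $\{1,y,v_{rsk}\}$ are linearly independent. The new scene lies in $\mathcal X$, and for $\alpha\in\mathbb R^R$,
\[
\rk\sum_r\alpha_rS'_r=\rk\sum_r\alpha_rp_r+q\,\#\{r<s:\alpha_r\ne\alpha_s\}.
\]
Set $L=1+(R-1)q$. Then $F_L(C')=0$, since $C'$ encloses the scene.

Let $\alpha$ be nonconstant. If it is not of the form $te_r+t'\mathbf 1$, the count above is at least $R$, and the rank is at least $Rq>L$. If it has this form with $t'\ne0$, the rank is $L+1$. So the rank is at most $L$ only for multiples of a single $S'_r$.

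Now let $F_L(C)=0$. The barycentric coordinates of $Y$ with respect to $C$ have rank at most $L$. They are therefore multiples of distinct $S'_r$, and they sum to one. Thus $C$ is a relabeling of $C'$. By continuity $\min_{\cC_\varepsilon}F_L>0$, and the scene lies in $\mathcal U$.

\section{Proof of Proposition~\ref{pro:cell}}\label{app:cell}
We drop $C$ from the notation where it is fixed. The quantity $J_\tau$ is unchanged by isometric embeddings of the row and column spaces. It is subadditive over direct sums, and $J_\tau(X)=\tau^2J_1(X/\tau)$. Since ranks are subadditive,
\begin{equation}\label{eq:tri}
\big|\sqrt{J_\tau(X+G)}-\sqrt{J_\tau(X)}\big|\le\sqrt{J_\tau(G)} .
\end{equation}
For $|d|=1$, keeping or discarding each entry gives
\begin{equation}\label{eq:diag}
J_1({\rm diag}(g_k)\circ d)\le\sum_k\min\{g_k^2,R\}.
\end{equation}
If $\gamma_C(d)=0$, then $R$ can be replaced by $2$. Write $j(t)=J_1(tD\circ d)$ and $s_k=t/(k-\frac12)$. For fixed $\theta>0$, we have $h_\theta(tD)=2\sqrt\theta\,t+O(1)$, and $h_\theta(tD)=O(t)$ for all $t\ge0$.

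{\it Existence and (i).} Let $t\ge1$ and let $q$ be a positive integer. Compare the singular values of $qtD$ with those of a direct sum of $q$ copies of $tD$. For $i=\lceil k/q\rceil\ge2$, the $k$th values differ by at most $t/(i-1)^2$. By \eqref{eq:diag}, the difference costs $O(q\sqrt t)$. For $qt\le t'<(q+1)t$, \eqref{eq:tri} therefore gives
\[
\sqrt{j(t')}\le\sqrt{q\,j(t)}+O(q^{1/2}t^{1/4})+O(\sqrt t).
\]
Hence $\limsup_{t'}\sqrt{j(t')/t'}\le\sqrt{j(t)/t}+O(t^{-1/4})$. Taking the lower limit in $t$ proves existence. Item (i) follows from the definition, \eqref{eq:tri} and \eqref{eq:diag}.

{\it Proof of (ii).} Let $|d|=1$. The upper bound for $\gamma_C(d)=0$ follows from \eqref{eq:diag}. For the lower bound, take any $Z$ with $\rho=\rho_C(Z)<\infty$ and set
\[
\Delta=\|tD\circ d-Z\|^2+\rho-h_2(tD).
\]
Write $Z=Z^d\circ d+Z_\perp$. Let $z_k$ be the singular values of $Z^d$ and $p$ its rank. Lemma~\ref{lem:syl} gives $2p\le\rho$. By Mirsky's inequality \cite{Mirsky}, $\|tD-Z^d\|^2\ge\sum_k(s_k-z_k)^2$. Therefore
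\begin{equation}\label{eq:excess}
\Delta\ge\|Z_\perp\|^2+(\rho-2p)+\sum_k\epsilon_k,
\end{equation}
where
\[
\epsilon_k=(s_k-z_k)^2+2\cdot\mathbf 1\{k\le p\}-\min\{s_k^2,2\}\ge0 .
\]
For $k\le p$, checking the cases $s_k\ge\sqrt2$ and $s_k<\sqrt2$ gives $\epsilon_k\ge(\sqrt2-z_k)_+^2$. This yields the first of the bounds
\begin{align}
\epsilon_k+z_k^2&\ge1&&\text{if }k\le p,\label{eq:e1}\\
2\epsilon_k&\ge(s_k-z_k)^2&&\text{if }k\le t/2.\label{eq:e2}
\end{align}
The second holds because $s_k\ge2$ in that range.

Order the indices so that $|\ell_r(d)|$ is nonincreasing, and let $L_r=\rk\ell_r(Z)$. Since $\ell_r(Z)=\ell_r(d)Z^d+\ell_r(Z_\perp)$, the Eckart--Young theorem and \eqref{eq:excess} give
\begin{equation}\label{eq:tail}
\ell_r(d)^2\sum_{k>L_r}z_k^2\lesssim\Delta .
\end{equation}
We have $|\ell_1(d)|\gtrsim1$ by compactness, and $|\ell_2(d)|\gtrsim1$ because $\sum_r\ell_r(d)=0$. Summing \eqref{eq:e1} over $L_r<k\le p$ thus gives $p-L_r\lesssim\Delta$ for $r=1,2$. Hence
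\[
L_3\le(\rho-2p)+(p-L_1)+(p-L_2)\lesssim\Delta .
\]
Put $\gamma=\gamma_C(d)=|\ell_3(d)|\lesssim1$. By \eqref{eq:e2} and \eqref{eq:tail},
\[
\gamma^2\sum_{L_3<k\le t/2}s_k^2\lesssim\Delta .
\]
If $4(L_3+1)\le t$, the sum is at least $t^2/(4(L_3+1))$, so $\gamma^2t^2\lesssim\Delta(\Delta+1)$. Otherwise $t\lesssim\Delta+1$. In both cases $\Delta+1\gtrsim\gamma t$. Take the infimum over $Z$, divide by $2t$, and let $t\to\infty$.

{\it Proof of (iii).} If $\delta=0$, then $\rho_C=\rho_{C'}$. Otherwise, let $M$ attain $\delta$ in \eqref{eq:M}, so that $\rho_{C'}(MZ)\le\rho_C(Z)$. Let $|d|=1$, $t\ge1$ and $X=tD\circ d$. Choose $Z$ within $1$ of the infimum $J_1(X;C)$, and put $E=X-Z$. Then $\|E\|^2\lesssim t$. Each diagonal entry satisfies $|E_{ii}|^2\le R+1$, since moving it into $Z$ raises $\rho_C$ by at most $R$.

Let $X_k$ keep the first $k=\lceil\delta t\rceil$ diagonal entries of $X$, and set $Z'=MZ+(I-M)X_k$. Then $\rho_{C'}(Z')\le\rho_C(Z)+Rk$ and $X-Z'=ME+(I-M)(X-X_k)$. Hence
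\[
\|X-Z'\|^2\le(1+\delta)^2\|E\|^2+4\delta\sum_{i>k}s_i|E_{ii}|+\delta^2\sum_{i>k}s_i^2 .
\]
The last term is $O(\delta t)$. In the middle sum, the indices $i\le t$ contribute $O(t\log(e/\delta))$. The others contribute $O(t)$, by the Cauchy--Schwarz inequality. Thus
\[
J_1(X;C')\le J_1(X;C)+O(\delta t\log(e/\delta))+O(1),
\]
which proves (iii).

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Put $\bJ(X;C)=\sum_QJ_\tau(X|_Q;C)$. By Minkowski's inequality, $\bJ$ also satisfies \eqref{eq:tri}. An image of bounded rank on each tile has $\bJ=O(\tau^2m^2)=o(\tau)$. Steps 1--3 show that $\bJ(Y;C)/(2\tau)\to\Phi(C)$ for fixed $C$.

{\it Step 1: images of small variation.} By \cite{CDPX}, every scalar $f\in BV(\Omega)$ is within $L^2$ distance $O(|f|_{BV}/\sqrt k)$ of a constant plus a combination of $k$ Haar functions. Each Haar function has rank one, and is either supported in one tile or constant on every tile. So the ranks of this approximation on the tiles sum to at most $k+m^2$. Optimizing $k$ gives, for vector images,
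\begin{equation}\label{eq:bv}
\bJ(G;C)\lesssim\tau|G|_{BV}+\tau^2m^2 .
\end{equation}

{\it Step 2: reduction to finitely many arcs.} Fix $\varepsilon\in(0,1)$. Call a $C^1$ graph $y=f(x)$ {\it monotone} if $f'$ never vanishes. Call a graph over either axis {\it flat} if its slope is at most $\varepsilon$ in absolute value. Up to a null set, the jump set is covered by countably many open arcs of these two types.

By inner regularity, finitely many disjoint compact subsets of these arcs carry all but $\varepsilon/2$ of $\int|[Y]|\,d\mathcal H^1$. On each, approximate $[Y]$ by a step function supported nearby on the same arc. We obtain finitely many disjoint compact arcs $\Lambda_i\subset\Omega$, each designated monotone or flat, and vectors $d_i$ such that
\begin{equation}\label{eq:step}
\int\Big|[Y]-\sum_id_i\mathbf 1_{\Lambda_i}\Big|\,d\mathcal H^1\le\varepsilon .
\end{equation}
If $\Lambda_i$ is the graph of $f_i$ over $I_i$, let $g_i=\mathbf 1\{x\in I_i,\ y>f_i(x)\}$, with $x$ and $y$ exchanged where needed. Normals on $\Lambda_i$ point into $\{g_i=1\}$. We claim that
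\begin{equation}\label{eq:dec}
Y=\sum_ig_i\circ d_i+P+G,\qquad|G|_{BV}=O(\varepsilon),
\end{equation}
where $P$ has finite rank.

Besides $\Lambda_i$, the image $g_i$ jumps on two axis-parallel segments. Rank-one images such as $\mathbf 1\{x>x_0\}\zeta(y)$, with $\zeta$ smooth, cancel these jumps up to an arbitrarily small $L^1$ error. After this correction, the jump of $Y-\sum_ig_i\circ d_i$ has $L^1$ norm $O(\varepsilon)$. Split its jump set into disjoint pieces of graphs with Lipschitz constant at most $2$. Gagliardo's theorem \cite{Gagliardo} says that an $L^1$ function on such a graph is the trace of a $W^{1,1}$ function on one side, with comparable norm. Extend these functions by zero and add them. The sum is an SBV image of variation $O(\varepsilon)$ with the given jump. What remains is SBV without jumps, hence in $W^{1,1}$, hence within $\varepsilon$ of a polynomial in $W^{1,1}$. This proves \eqref{eq:dec}.

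For a flat arc, replace $f_i$ by a constant on each of $k$ equal subintervals of $I_i$. This changes $g_i\circ d_i$ by at most $\varepsilon|d_i|^2|I_i|^2/k$ in squared norm. The tile boundaries cut the subintervals into at most $k+m$ pieces, and the step over each piece crosses at most one tile. The remaining parts of the staircase have rank at most one per tile. So the total rank is at most $k+m+m^2$. Optimizing $k$ gives
\[
\bJ(g_i\circ d_i)\lesssim\tau\sqrt\varepsilon\,|d_i||I_i|+o(\tau).
\]
These errors are supported near the disjoint arcs, and $k\to\infty$, so the squared errors of different arcs add for large $n$. By \eqref{eq:step}, $\sum_i|d_i||I_i|\le|Y|_{BV}+1$. Thus the flat arcs, $P$ and $G$ together have $\limsup\bJ/\tau=O(\sqrt\varepsilon)$.

{\it Step 3: monotone arcs.} For large $m$, each tile meets at most one arc. If $Q$ misses $\Lambda_i$, then $g_i|_Q$ has rank at most one. Otherwise $\Lambda_i\cap Q$ is the graph over an interval $I'$, and $g_i|_Q$ differs by rank at most two from the kernel $\mathbf 1\{y>f_i(x)\}$ on $I'\times f_i(I')$.

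The substitution $y=f_i(x')$ makes this kernel unitarily equivalent to a triangular kernel on $I'\times I'$, composed with multiplication by $\sqrt{|f_i'|}$. The function $f_i'$ is uniformly continuous and bounded away from zero. Hence the singular values are
\[
(1+o(1))\,\omega_Q/(k-\tfrac12),\qquad\omega_Q=\frac1\pi\int_{I'}\sqrt{|f_i'|},
\]
uniformly in $k$ and $Q$. Note that $\omega_Q=\omega(\Lambda_i\cap Q)$, where $\omega$ is extended to the arcs by the same formula. By \eqref{eq:tri} and \eqref{eq:diag}, we may replace each kernel by $\omega_QD$, at a total cost of $o(\tau)$.

Next, $J_\tau(\omega_QD\circ d_i)=\tau^2j(\omega_Q/\tau)$, with $j$ formed from $d_i$. For each $\eta>0$ we have $|j(t)-2t\varphi_C(d_i)|\le\eta t+O_\eta(1)$ for all $t\ge0$. Summing over at most $m^2$ tiles gives
\[
\frac1{2\tau}\,\bJ\Big(\sum_{i\ \rm monotone}g_i\circ d_i\Big)\to\sum_{i\ \rm monotone}\varphi_C(d_i)\,\omega(\Lambda_i).
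\]
On flat arcs, $d\omega\le\sqrt\varepsilon\,d\mathcal H^1$. Together with \eqref{eq:step} and Proposition~\ref{pro:cell}(i), this shows that the right side tends to $\Phi(C)$ as $\varepsilon\to0$. Step 2 and \eqref{eq:tri} now give the pointwise limit.

{\it Step 4: uniformity.} Let $M$ attain $\delta=\delta(C,C')\lesssim\|C-C'\|$. Write $Y=MY+(I-M)Y$. By \eqref{eq:tri} and \eqref{eq:bv},
\[
\sqrt{\bJ(Y;C')/\tau}\le(1+\delta)\sqrt{\bJ(Y;C)/\tau}+O(\sqrt\delta)+o(1),
\]
uniformly on $\cC$. Also $\bJ(Y;C)/\tau$ is bounded, by \eqref{eq:bv}. Since $\cC$ is compact, the convergence is uniform and $\Phi$ is continuous.

{\it Step 5: pixels and noise.} Since $Y$ is bounded, the $L^1$ Poincar\'e inequality on pixels gives $\|Y-Y_n\|^2=O(1/n)=o(\tau)$. So $Y$ may be replaced by $Y_n$. Fits may be taken constant on pixels, since averaging does not increase ranks. Write $Z=\sum_rS_r\circ c_r$ and $\rho(Z)=\sum_Q\rho_C(Z|_Q)$. As $S_r-\ell_r^C(Z)$ is constant, the penalty in \eqref{eq:crit} equals $\tau^2\rho(Z)+o(\tau)$.

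A standard Gaussian $b\times b$ matrix has operator norm above $3\sqrt b$ with probability at most $e^{-b/2}$ \cite{DS}. Here $b=n/m$, and $b/m^2\to\infty$ by \eqref{eq:regime}. So, with probability tending to one, every coordinate of every $N|_Q$ has operator norm at most $3\sigma/\sqrt{nm}=o(\tau)$.

Step 1 gives a deterministic $Z^\circ$ with $\|Y_n-Z^\circ\|^2=O(\tau)$, whose coordinates have total tile rank $O(1/\tau)$. The variable $\ip N{Y_n-Z^\circ}$ is centered with variance $O(\tau/n^2)$, so it is $o_P(\tau)$. Apply $|\ip AB|\le\|A\|_{\rm op}\sqrt{\rk B}\,\|B\|$ on each tile. For all $Z$ and $C$ simultaneously,
\begin{align*}
|\ip N{Z-Z^\circ}|&\le o_P(\tau)\sqrt{\rho(Z)+1/\tau}\ \|Z-Z^\circ\|\\
&\le o_P(1)\big(\tau^2\rho(Z)+\|Y_n-Z\|^2+\tau\big).
\end{align*}
Expanding $\|Y_n+N-Z\|^2$ and minimizing over $Z$ gives
\[
\cJ_n(C)-\|N\|^2=(1+o_P(1))\,\bJ(Y_n;C)+o_P(\tau),
\]
uniformly in $C$. This proves the theorem.

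\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:rigid}
Let $\cG$ be a $3$-connected graph on the materials, and let $g(C)=\max_{rs\in\cG}\gamma_C(c_r^\natural-c_s^\natural)$. Then $\delta(C,\Ct)\lesssim g(C)$ on $\cC$.
\end{lemma}
\begin{proof}
First let $g(C)=0$. Each link of $\cG$ gives a side of $\Ct$ that is parallel to a side of $C$. A set of sides of a simplex is minimally dependent exactly when it forms a cycle. So this correspondence is injective and takes cycles to cycles.

Fix a vertex $t$. The graph $\cG-t$ is $2$-connected or a single link, so any two of its links lie on a common cycle. Its image is therefore connected. The image spans a space of dimension $R-2$, so it has $R-1$ vertices and misses exactly one vertex $\pi(t)$. Hence $\ell^C_{\pi(t)}$ and $\ell_t^{\Ct}$ have the same kernel and are proportional. These kernels are distinct for distinct $t$, so $\pi$ is a permutation. Up to scale, the only linear relation among the $\ell_t^{\Ct}$ is that they sum to zero. Thus the proportionality factors are equal, and $\delta(C,\Ct)=0$.

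By compactness, it remains to prove the bound near each zero $C^0$ of $g$. Relabel so that $\ell_t^{C^0}=\mu_0\ell_t^{\Ct}$ with $\mu_0\ne0$. For $C$ near $C^0$, put $b_{ts}=\ell_t^C(c_s^\natural)$ and $g=g(C)$. For a link $rs$, the two largest values of $|b_{tr}-b_{ts}|$ occur at $t=r,s$, so all others are at most $g$. Since $\cG-t$ is connected, there are numbers $b_t$ with $b_{ts}=b_t+O(g)$ for $s\ne t$. From $\sum_tb_{ts}=0$ we get $b_{ss}-b_s=\mu+O(g)$, where $\mu=-\sum_tb_t$. Therefore $\ell_t^C=\mu\ell_t^{\Ct}+O(g)$, and $\mu$ is close to $\mu_0$. The map $Mz=\mu^{-1}\sum_t\ell_t^C(z)c_t^\natural$ has the form \eqref{eq:M} and equals $I+O(g)$.
\end{proof}

{\it Part (a).} Theorem~\ref{thm:limit} gives
\begin{equation}\label{eq:near}
\Phi(\widehat C_n)\le\Phi(\Ct)+o_P(1).
\end{equation}
By compactness and continuity, it suffices to bound $\delta=\delta(C,\Ct)$ for those $C\in\cC$ with $\Phi(C)\le\Phi(\Ct)$. Apply Proposition~\ref{pro:cell}(ii) on each $\Gamma_{rs}$, together with Lemma~\ref{lem:rigid}, and apply Proposition~\ref{pro:cell}(iii) on $\Gamma_0$. For a constant $a_3>0$,
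\[
0\ge\Phi(C)-\Phi(\Ct)\ge a_3w_*\delta-a_2w_0\,\delta\log(e/\delta).
\]
So either $\delta=0$, or $w_0>0$ and $\log(e/\delta)\ge a_3w_*/(a_2w_0)$.

{\it Part (b).} By (a), after relabeling and a common rescaling, $\widehat\ell_r\to\ell_r^{\Ct}$ in probability. Such a rescaling does not change the pair \eqref{eq:wrap}. The noise in the tile means is uniformly $O_P((m/n)\sqrt{\log m})=o_P(1)$. By Lebesgue's differentiation theorem, the smallest and largest tile means of $S_r^\natural$ tend to its essential infimum $0$ and its essential supremum $\beta_r$.

In true barycentric coordinates $\lambda_r$, the two simplices in \eqref{eq:wrap} therefore tend to $\{\lambda_r\ge0\ \forall r\}$ and $\{\lambda_r\le\beta_r\ \forall r\}$. The first is the true simplex. The second is a reflected copy scaled by $\sum_r\beta_r-1>1$, so it has the larger volume.

{\it Part (c).} Any simplex can be added to $\cC$. So by Proposition~\ref{pro:cell}(ii), $\Phi(C)\ge\sqrt2\int|[Y]|\,d\omega$ for all $C$. Equality holds exactly when every link $rs$ of the adjacency graph has $c_r^\natural-c_s^\natural$ parallel to a side of $C$. This is true for $C=\Ct$. If the graph is $3$-connected, Lemma~\ref{lem:rigid} gives uniqueness up to homothety.

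Otherwise, let $R\ge4$. There are two vertices $r,s$ and a partition of the others into nonempty sets $A,B$ with no link between them. Put $c'_t=c_r^\natural+c_s^\natural-c_t^\natural$ for $t\in B$, and $c'_t=c_t^\natural$ for all other $t$. These points have the same affine hull, so they form a simplex $C'$. Its sides have the directions of all sides of $\Ct$ within $A\cup\{r,s\}$ or within $B\cup\{r,s\}$. So $C'$ minimizes $\Phi$. A side joining $A$ to $B$ involves four true endmembers, so $C'$ is not homothetic to $\Ct$. For $R=3$, say the link $13$ is missing, and replace $c_3^\natural$ by $2c_3^\natural-c_2^\natural$ instead.

In both cases, a large homothetic copy of $C'$ encloses the data. The barycentric coordinates of $Y$ with respect to this copy give the second representation.

\section{Proof of Proposition~\ref{pro:svd}}\label{app:svd}
Let $\rho'_C(Z)=\min_u\{2\rk Z^u+R\rk Z^{u\perp}\}$, with $u$ running over the normalized sides of $C$. By the Eckart--Young theorem,
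\[
\cJ'_n(C)=\min_Z\ \|Y^{\rm obs}-Z\|^2+\tau^2\sum_Q\rho'_C(Z|_Q).
\]
Only two of the $\ell_r^C(u)$ are nonzero, so $\rho_C\le\rho'_C$. Hence $\cJ_n\le\cJ'_n+o(\tau)$ uniformly on $\cC$.

Define $\bJ'$ like $\bJ$, with $\rho'_C$ in place of $\rho_C$. It has the same scaling and invariance properties. Lemma~\ref{lem:syl} gives $\rho'_C(Z+Z')\le\rho'_C(Z)+(R+2)\rho_C(Z')$, so
\[
\big|\sqrt{\bJ'(X+G)}-\sqrt{\bJ'(X)}\big|\le\sqrt{(R+2)\,\bJ(G)} .
\]
The corresponding cell limit is explicit:
\[
\varphi'_C(d)=\min_u\Big\{\sqrt2\,|\ip ud|+\sqrt R\,\big|d-\ip ud\,u\big|\Big\}.
\]
It is Lipschitz in $d$, and equals $\sqrt2|d|$ when $d$ is parallel to a side.

With the displayed inequality in place of \eqref{eq:tri}, Steps 1--3 of Appendix~\ref{app:limit} give
\[
\bJ'(Y;\Ct)/(2\tau)\to\int\varphi'_{\Ct}([Y])\,d\omega=\Phi(\Ct),
\]
where the equality uses $w_0=0$. The noise bound of Step 5 still applies, because $\rho_C\le\rho'_C$. Thus $\cJ'_n(\Ct)=\|N\|^2+2\tau\Phi(\Ct)+o_P(\tau)$.

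A minimizer $\widehat C_n$ of $\cJ'_n$ satisfies $\cJ_n(\widehat C_n)\le\cJ'_n(\Ct)+o(\tau)$. By Theorem~\ref{thm:limit}, it therefore satisfies \eqref{eq:near}. This is the only property of $\widehat C_n$ used in the proofs of Theorem~\ref{thm:main}(a) and (b).

\end{document}
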